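# ON THE NUMBER OF MINIMIZERS OF A SMOOTH EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Differentiable exact penalty functions go back to Fletcher [7], who made the multiplier in an augmented Lagrangian a function of $x$. For problems of the form $\min\{f(x)\mid g(x)=0,\ h(x)\le 0\}$, two types of unconstrained extension have been widely studied. The functions of Glad and Polak [9] and of Di Pillo and Grippo [3] have one minimizer for each solution, but they involve a maximum and are only once continuously differentiable. The function $\psi_c$ of Mukai and Polak [14] is Fletcher's function for the problem with squared slack variables. It is infinitely differentiable when the data are, and it preserves points satisfying second order conditions. (The smooth function of Estrin et al. [6] leaves bound constraints in place.)

Squared slack variables have well known costs. Each inactive constraint doubles the number of minimizers, spurious stationary points appear, and the Hessian approaches singularity as an inactive constraint approaches activity. Recent work has refined the correspondence between optimality conditions (see Fukuda and Fukushima [8], and Ding and Wright [4], who list the standing objections). Levin, Kileel and Boumal [11] have shown that no smooth parametrization of the feasible set preserves stationarity, for all objectives, at a point where the tangent cone is not a subspace. As far as we know, it has not been asked whether the multiplicity of the minimizers and the loss of conditioning come from the use of squares, or from smoothness itself.

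In this paper we answer this question near a regular solution which satisfies the strong second order sufficiency condition and has $q$ active constraints with zero multipliers. We shift these constraints by $t\in\mathbb R^q$ and consider any function $\Psi(x,y,t)$ which reproduces the optimal value and has no spurious local minimizers. Its minimizers must stay in a compact set and be nondegenerate when all $t^j>0$. The number of auxiliary variables $y$ is arbitrary, no symmetry is assumed, and smoothness refers to $(x,y,t)$ jointly. Writing $d=\min_jt^j>0$, we prove the following.

(i) If $\Psi$ is of class $C^4$, the least eigenvalue of its Hessian at a minimizer is $O(d)$. The function $\psi_c$ attains this order, with $2^q$ minimizers.

(ii) $\Psi$ has at least $2^q$ minimizers in each of three cases: it is $C^4$ and this eigenvalue is of order $d$; it is $C^\infty$ and this eigenvalue is at least of order $d^\alpha$ for some $\alpha<2$; it is analytic.

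(iii) These hypotheses are sharp. There are examples with a single minimizer which have Lipschitz third derivatives and eigenvalue at least of order $d$, and others which are $C^\infty$ with eigenvalue at least of order $d^2$.

Thus $\psi_c$ has the best conditioning possible for a $C^4$ function, and the fewest minimizers possible for that conditioning. The idea of our proof comes from real algebraic geometry. Motzkin [13] and Pecker [15] studied polynomial equations whose real solutions project onto an orthant, and the device of changing the signs of monomials is standard in the theory of fans [1]. In the algebraic setting, conjugates of solutions are solutions. For smooth functions this is false, as (iii) shows, and our main task is to prove that a bound on the conditioning restores it.

## 2. Slack Variables and Exact Penalty Families

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ be of class $C^\infty$. Our starting point is the problem

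$$\min\{f(x)\mid g(x)=0,\ h(x)\le0\}.\tag{1}$$

Superscripts indicate components, and $t_-$ is the vector with components $\max\{0,-t^j\}$. We write $\Psi_{zz},\Psi_{zt},\Psi_{tt}$ for the blocks of a Hessian, and $A\ge B$ when $A-B$ is positive semidefinite. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line.

**Assumption 1:** The point $x^*$ is a Kuhn-Tucker point of (1), with multipliers $\mu^*,\nu^*$, at which the gradients of the equality constraints and active inequality constraints are linearly independent. The Hessian $L^*$ of the Lagrangian is positive definite on

$$T'=\Big\{\xi\ \Big|\ \frac{\partial g(x^*)}{\partial x}\xi=0;\ \ \frac{\partial h^j(x^*)}{\partial x}\xi=0\text{ whenever }\nu^{*j}>0\Big\}.$$

The indices for which $h^j(x^*)=\nu^{*j}=0$ are $j=1,\dots,q$, with $q\ge1$. We normalize $f$ so that $f(x^*)=0$. ¤

For $t\in\mathbb R^q$, let $\bar t=(t,0,\dots,0)\in\mathbb R^p$. We embed (1) in the family

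$$\min\{f(x)\mid g(x)=0,\ h(x)\le\bar t\}.\tag{2}$$

**Lemma 1:** There exist a closed ball $X$ centered at $x^*$ and a cube $T=(-\delta,\delta)^q$ such that, for $t\in T$, Problem (2) has exactly one Kuhn-Tucker point $x(t)$ in $X$. This point is continuous in $t$ and is the unique minimizer of (2) in $X$. The value $v(t)=f(x(t))$ satisfies

$$v(t)=0\ \text{ if }t\ge0,\qquad v(t)\ge\kappa\|t_-\|^2\ \text{ for all }t\in T.\tag{3}$$

**Proof:** All but (3) is the stability theorem of Robinson [16] and Kojima [10]. If $t\ge0$, then $x^*$ is a Kuhn-Tucker point of (2), so $x(t)=x^*$. Next, $x^*$ satisfies the second order sufficiency condition for (1) with the first $q$ inequalities deleted, and $x(t)$ is feasible for that problem. Hence $v(t)\ge\kappa\|x(t)-x^*\|^2$ if $X$ is small. Since $h^j(x(t))\le t^j$ and $h^j(x^*)=0$ for $j\le q$, we also have $\|t_-\|\le C\|x(t)-x^*\|$. ¤

Let $T_+=(0,\delta)^q$ and $d(t)=\min_jt^j$. For $t\in T_+$, the solution $x^*$ of (2) satisfies strict complementarity.

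**Definition 1:** Let $U\subset\mathbb R^N$, $N\ge n$, be open, with points $z=(x,y)$, and let $\Psi:U\times T\to\mathbb R$ be of class $C^2$, where $\delta$ may have been reduced. Let $M(t)$ be the set of local minimizers of $\Psi(\cdot,t)$. We call $\Psi$ an *exact penalty family* if the following hold.

(E1) $\Psi(z,t)\ge v(t)$ on $U\times T$.

(E2) The sets $M(t)$, $t\in T$, are nonempty and lie in one compact set $S\subset U$. Every $z=(x,y)\in M(t)$ satisfies $x=x(t)$ and $\Psi(z,t)=v(t)$.

(E3) $\Psi_{zz}(z,t)$ is positive definite whenever $t\in T_+$ and $z\in M(t)$. ¤

**Definition 2:** An exact penalty family *has exponent $\alpha$* if $\Psi_{zz}(z,t)\ge\kappa\,d(t)^\alpha I$ for all sufficiently small $t\in T_+$ and all $z\in M(t)$. ¤

Since $t$ only shifts $h$, a penalty function given by a smooth formula in the data and their derivatives is automatically smooth in $t$. The function of [14] is such a formula. With $y\in\mathbb R^p$, and with $y^2$ the vector of squared components, let

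$$\bar g(z,t)=\begin{pmatrix}g(x)\\h(x)+y^2-\bar t\end{pmatrix},\qquad A(z)=\frac{\partial\bar g}{\partial z},\qquad\lambda(z)=-(AA^T)^{-1}A\,\nabla_zf,$$

$$\psi_c(z,t)=f(x)+\langle\lambda(z),\bar g(z,t)\rangle+\tfrac12c\|\bar g(z,t)\|^2.\tag{4}$$

Let $z^*=(x^*,y^*)$, where $y^{*j}=\sqrt{-h^j(x^*)}$.

**Proposition 1:** Let $U$ be a small open ball about $z^*$. If $c$ is large and $\delta$ is then taken small, $\psi_c$ is an exact penalty family on $U\times T$. It is of class $C^\infty$, has exponent 1, and has exactly $2^q$ minimizers for $t\in T_+$.

**Proof:** Choose $U$ so that, on its closure $B$, the matrix $A$ has full row rank, $x\in X$, and $y^j>0$ whenever $y^{*j}>0$. By Proposition 5 and Lemma 3 of [14], for large $c$, every local minimizer of $\psi_c(\cdot,t)$ in $U$ satisfies $\bar g=0$ and has a Kuhn-Tucker point of (2) as its $x$ component. The threshold for $c$ in that result involves only $A$ and $\partial\lambda/\partial z$, so it does not depend on $t$. Thus every such minimizer has $x=x(t)$ and $\psi_c=v(t)$.

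At boundary points of $B$ where $\bar g(z,0)=0$, we have $x\ne x^*$ and hence $f(x)>0$. By compactness, $\psi_c(\cdot,0)>0=\psi_c(z^*,0)$ on the boundary of $B$ when $c$ is large. For small $t$, the minimum of $\psi_c(\cdot,t)$ over $B$ is therefore attained in $U$, and so equals $v(t)$. It follows that $M(t)$ consists of the points of $U$ with $x=x(t)$ and $\bar g=0$. These tend to $z^*$ as $t\to0$, which proves (E1) and (E2). For $t\in T_+$ they are the $2^q$ points with $x=x^*$, $y^j=\pm\sqrt{t^j}$ for $j\le q$, and $y^j=y^{*j}$ for $j>q$.

At one of these points, let $\Pi$ be the orthogonal projection on $\ker A$, let $Q=I-\Pi$, and let $H=\operatorname{diag}(L^*,2\nu^{*1},\dots,2\nu^{*p})$. Then $\partial\lambda/\partial z=-(AA^T)^{-1}AH$, and the Hessian of $\psi_c(\cdot,t)$ is

$$H-QH-HQ+cA^TA=\Pi H\Pi+(cA^TA-QHQ).$$

For large $c$, the term in parentheses is at least $Q$. If $\zeta=(\xi,\eta)\in\ker A$, then $\xi\in T'$, and so

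$$\langle\zeta,H\zeta\rangle\ge\kappa\Big(\|\xi\|^2+\sum_{\nu^{*j}>0}(\eta^j)^2\Big).$$

For the remaining $j$, the relation $\langle\nabla h^j(x^*),\xi\rangle+2y^j\eta^j=0$ gives $(\eta^j)^2\le C\|\xi\|^2/d(t)$. Hence $\langle\zeta,H\zeta\rangle\ge\kappa\,d(t)\|\zeta\|^2$, which proves (E3) with exponent 1. ¤

For the rest of this section, $\Psi$ is an arbitrary exact penalty family.

**Lemma 2:** On $T_+$, the set $M(t)$ consists of a finite, constant number of disjoint $C^1$ branches. Along each branch $z(t)$, the vectors $(z'(t)e,e)$, $e\in\mathbb R^q$, lie in the kernel of the full Hessian of $\Psi$, and

$$z'(t)^T\,\Psi_{zz}\,z'(t)=\Psi_{tt}.\tag{5}$$

**Proof:** By (3), (E1) and (E2), the graph of $M$ over $T_+$ is $Z=\{(z,t)\in S\times T_+\mid\Psi(z,t)=0\}$. Its projection on $T_+$ is therefore proper. By (E3) and the implicit function theorem, the solutions of $\nabla_z\Psi=0$ near a point of $Z$ form a $C^1$ graph over $t$. These solutions have positive definite Hessians, so they are local minimizers and belong to $Z$. Thus $Z$ is a finite covering of the convex set $T_+$, which gives the branches.

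Since $\Psi\ge0$, its full gradient vanishes on $Z$. Differentiating along a branch gives $\Psi_{zz}z'+\Psi_{zt}=0$ and $\Psi_{tz}z'+\Psi_{tt}=0$, and (5) follows. ¤

**Lemma 3:** Suppose that $\Psi$ has exponent $\alpha\in[1,2)$. Then for each branch there is a $z_0\in S$, with $\Psi(z_0,0)=0$, such that for all small $t\in T_+$,

$$\|z(t)-z_0\|\le C\|t\|\,d(t)^{-\alpha/2}.\tag{6}$$

**Proof:** By (5), $\|z'(t)\|\le Cd(t)^{-\alpha/2}$. Let $\mathbf 1=(1,\dots,1)$. Since $\alpha<2$, the point $z(s\mathbf 1)$ has a limit $z_0$ as $s\to0$, and $\|z(s\mathbf 1)-z_0\|\le Cs^{1-\alpha/2}$. The segment from $t$ to $d(t)\mathbf 1$ has length at most $\|t\|$, and $d$ is constant on it. Adding the two estimates gives (6). ¤

Our first theorem shows that the exponent of $\psi_c$ cannot be improved.

**Theorem 1:** If $\Psi$ is an exact penalty family of class $C^4$, then for all small $t\in T_+$ and all $z\in M(t)$, the least eigenvalue of $\Psi_{zz}(z,t)$ is at most $Cd(t)$.

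**Proof:** Choose $j$ with $t^j=d=d(t)$, let $e_j$ be the $j$th unit vector, and let $\zeta=z'(t)e_j$ on the branch through $z$. By (5), $\langle\zeta,\Psi_{zz}\zeta\rangle\le C$. It therefore suffices to show that $\|\zeta\|^2\ge\kappa/d$.

Fix $\rho>0$ such that the closed $\rho$-neighborhood of $S$ lies in $U$. If $2d\|\zeta\|>\rho$, we are done. Otherwise $\phi(s)=\Psi(z+s\zeta,t+se_j)$ is defined and nonnegative for $|s|\le2d$. By Lemma 2, $\phi(0)=\phi'(0)=\phi''(0)=0$, and nonnegativity then forces $\phi'''(0)=0$. From (3), (E1) and Taylor's theorem,

$$\kappa d^2\le\phi(-2d)\le Cd^4(1+\|\zeta\|^2)^2.$$

For small $d$ this gives the required bound. ¤

## 3. Conjugate Minimizers

We now show how one minimizer produces $2^q$ of them. Let $\omega_1=1$ and $\omega_2,\dots,\omega_q>1$ be linearly independent over the rationals, let $\bar\omega=\max_j\omega_j$, and define

$$t(\varepsilon)=(\varepsilon^{\omega_1},\dots,\varepsilon^{\omega_q}),\qquad\varepsilon>0.\tag{7}$$

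All order symbols refer to $\varepsilon\to0$. The following assumption is in force throughout this section.

**Assumption 2:** The function $F$ is of class $C^r$ near the origin of $\mathbb R^N\times\mathbb R^q$, and $F(z,t)\ge\kappa\|t_-\|^2$ there. There are numbers $a\ge\bar\omega$ and $\beta\in(0,1]$, with $\beta r>3a$, such that for every small $\varepsilon$ some $z$ satisfies

$$\|z\|\le\varepsilon^\beta,\qquad F(z,t(\varepsilon))=0,\qquad F_{zz}(z,t(\varepsilon))\ge\varepsilon^aI.\tag{8}$$

¤

By increasing $a$ and decreasing $\beta$ slightly, we may take both to be rational. We fix rationals $b$ and $L$ such that

$$b>a,\qquad a+2b<L<\beta r.\tag{9}$$

Let $G$ be the Taylor polynomial of $F$ of degree $r$ at the origin. Note that $r>3$ and $\beta(r-2)>3a-2\ge a$. Hence, at points $(z,t)=O(\varepsilon^\beta)$,

$$F-G=o(\varepsilon^L),\qquad F_{zz}-G_{zz}=o(\varepsilon^a).\tag{10}$$

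**Definition 3:** A *power sum* is a finite sum $\sum_\gamma c_\gamma\varepsilon^\gamma$ with distinct real exponents and nonzero scalar or vector coefficients. Its *order* is its least exponent, or $+\infty$ if the sum is empty. A power sum $\hat z$ with coefficients in $\mathbb R^N$ is *admissible* if

$$\hat z=O(\varepsilon^\beta),\qquad G(\hat z,t(\varepsilon))=O(\varepsilon^L),\qquad G_{zz}(\hat z,t(\varepsilon))^{-1}=O(\varepsilon^{-a}).\tag{11}$$

¤

A power sum is $O(\varepsilon^\gamma)$ if and only if its order is at least $\gamma$.

**Lemma 4:** There exists an admissible power sum.

**Proof:** Consider the following statement about $t$: we have $t^1>0$, and there exists a $z$ such that

$$\|z\|\le(t^1)^\beta,\qquad|G(z,t)|\le(t^1)^L,\qquad G_{zz}(z,t)\ge\tfrac12(t^1)^aI.\tag{12}$$

By (8) and (10), it holds at $t(\varepsilon)$ for all small $\varepsilon$. Since the exponents are rational, the Tarski-Seidenberg theorem [2] applies. It yields a Boolean combination of sign conditions on real polynomials in $t$ which is equivalent to the statement in every real closed field containing $\mathbb R$.

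Let $\mathcal L$ be the field of formal series $\sum c_\gamma\varepsilon^\gamma$ with real coefficients and real exponents, having finitely many terms below any given exponent. It is ordered by the sign of the first coefficient. As a valued field it is complete, hence Henselian, with residue field $\mathbb R$ and divisible value group. Such a field is real closed [5].

A polynomial evaluated at $t(\varepsilon)$ is a power sum, whose sign for small real $\varepsilon$ is its sign in $\mathcal L$. Hence (12), with $t=t(\varepsilon)\in\mathcal L^q$, has a solution $z\in\mathcal L^N$. Let $\hat z$ be the sum of the terms of $z$ with exponent less than $L$. All exponents of $z$ are at least $\beta>0$, so replacing $z$ by $\hat z$ changes $G$ and $G_{zz}$ only by series of order at least $L$.

Thus $G(\hat z,t(\varepsilon))$ has order at least $L$, and $G_{zz}(\hat z,t(\varepsilon))-\frac14\varepsilon^aI$ is positive definite over $\mathcal L$. The leading principal minors of this matrix are power sums, so they are also positive for small real $\varepsilon$. This proves (11). ¤

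**Lemma 5:** Let $\hat z$ be admissible. There is a $\kappa_1>0$ such that, for any fixed $C$ and all small $\varepsilon$,

$$F_{zz}(z,t(\varepsilon))\ge\kappa_1\varepsilon^aI\qquad\text{whenever }\|z-\hat z\|\le C\varepsilon^b.\tag{13}$$

Furthermore, for all small $\varepsilon$, $F(\cdot,t(\varepsilon))$ has a strict local minimizer in the open ball of radius $\varepsilon^b$ about $\hat z$.

**Proof:** We suppress the argument $t(\varepsilon)$ and set $\rho=\varepsilon^b$. By (10) and (11), $F(\hat z)=O(\varepsilon^L)$, and for some $\kappa_1>0$ every eigenvalue of $F_{zz}(\hat z)$ has modulus at least $2\kappa_1\varepsilon^a$. For any unit vector $e$,

$$0\le F(\hat z+\rho e)+F(\hat z-\rho e)=2F(\hat z)+\rho^2\langle e,F_{zz}(\hat z)e\rangle+O(\rho^3).$$

A negative eigenvalue would therefore be $O(\varepsilon^{L-2b}+\varepsilon^b)$, which is $o(\varepsilon^a)$ by (9). Hence there is none, and $F_{zz}(\hat z)\ge2\kappa_1\varepsilon^aI$. Since $F_{zz}$ is Lipschitz and $b>a$, (13) follows.

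Now let $\|z-\hat z\|=\rho$. By (13),

$$0\le F\big(\tfrac12(z+\hat z)\big)\le\tfrac12F(z)+\tfrac12F(\hat z)-\tfrac18\kappa_1\varepsilon^{a+2b}.$$

Since $a+2b<L$, this gives $F(z)>F(\hat z)$ for small $\varepsilon$. The minimum of $F$ over the closed ball is thus attained in its interior, and it is strict by (13). ¤

**Proposition 2:** Under Assumption 2, for all small $\varepsilon$, the function $F(\cdot,t(\varepsilon))$ has at least $2^q$ strict local minimizers of norm $O(\varepsilon^\beta)$.

**Proof:** By Lemma 4, we can choose an admissible power sum $\hat z$ with the fewest terms. Let $\Gamma\subset\mathbb R$ be the additive group generated by its exponents and by $\omega_1,\dots,\omega_q$. This group is free abelian of finite rank at least $q$. Hence there are finitely many homomorphisms $\chi:\Gamma\to\{1,-1\}$, and at least $2^q$ of them. Each acts on power sums with exponents in $\Gamma$ by

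$$\Big(\sum c_\gamma\varepsilon^\gamma\Big)^\chi=\sum\chi(\gamma)c_\gamma\varepsilon^\gamma.$$

This action fixes constants and preserves sums, products and orders.

First, we show that every $\hat z^\chi$ is admissible. Since $G$ is a polynomial,

$$G(\hat z^\chi,t(\varepsilon)^\chi)=G(\hat z,t(\varepsilon))^\chi=O(\varepsilon^L).$$

By (10), $F(\hat z^\chi,t(\varepsilon)^\chi)=O(\varepsilon^L)$ as well. If $\chi(\omega_j)=-1$ for some $j$, then the $j$th component of $t(\varepsilon)^\chi$ is $-\varepsilon^{\omega_j}$, and this value of $F$ is at least $\kappa\varepsilon^{2\omega_j}$. That is impossible, because $L>3a>2\bar\omega$. Consequently,

$$\chi(\omega_j)=1\qquad\text{for all }\chi\text{ and all }j,\tag{14}$$

so that $t(\varepsilon)^\chi=t(\varepsilon)$. This establishes the first two conditions in (11) for $\hat z^\chi$. The third follows from Cramer's rule, since $\chi$ preserves the orders of the determinant and cofactors of $G_{zz}(\hat z,t(\varepsilon))$.

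Next, we show that $\hat z^\chi-\hat z^{\chi'}$ has order less than $b$ whenever $\chi\ne\chi'$. Suppose not, and let $\chi_0=\chi\chi'$. Applying $\chi$ gives $\hat z-\hat z^{\chi_0}=O(\varepsilon^b)$. Since $\chi_0$ is nontrivial, (14) shows that it takes the value $-1$ on some exponent of $\hat z$. The midpoint $\bar z=\frac12(\hat z+\hat z^{\chi_0})$ therefore has fewer terms than $\hat z$.

On the other hand, (13) holds on the segment from $\hat z$ to $\hat z^{\chi_0}$. Hence $F(\cdot,t(\varepsilon))$ is convex on this segment. It is nonnegative, and is $O(\varepsilon^L)$ at both ends, so it is $O(\varepsilon^L)$ at $\bar z$. By (10) and (13), $\bar z$ is admissible, which contradicts the choice of $\hat z$.

For small $\varepsilon$, the balls of radius $\varepsilon^b$ about the points $\hat z^\chi$ are thus pairwise disjoint. By Lemma 5, each contains a strict local minimizer. ¤

## 4. The Lower Bound

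It remains to obtain Assumption 2 from properties of a penalty function.

**Theorem 2:** Suppose that Assumption 1 holds, and that $\Psi$ is an exact penalty family satisfying one of the following conditions.

(a) $\Psi$ is of class $C^4$ and has exponent 1.

(b) $\Psi$ is of class $C^r$ and has exponent $\alpha\in[1,2)$, where $r>6\alpha/(2-\alpha)$.

(c) $\Psi$ is real analytic.

Then $M(t)$ has at least $2^q$ elements for every $t\in T_+$.

**Proof:** By Lemma 2, it suffices to find one $t\in T_+$ with $2^q$ local minimizers. In all cases $\Psi(z,t)\ge\kappa\|t_-\|^2$, by (3) and (E1).

We treat (b) first. Choose a branch, and translate $z$ so that the point $z_0$ of Lemma 3 is the origin. Along the curve (7),

$$\|z(t(\varepsilon))\|\le C\varepsilon^{1-\alpha\bar\omega/2},\qquad\Psi_{zz}\ge\kappa\varepsilon^{\alpha\bar\omega}I.$$

Since $r(1-\alpha/2)>3\alpha$, we can take $\bar\omega$ close to 1, and then choose $a>\alpha\bar\omega$ and $0<\beta<1-\alpha\bar\omega/2$ with $\beta r>3a$. Proposition 2 now applies with $F=\Psi$.

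Next, suppose that (c) holds. We use the theorem of Miller [12] that the real field, expanded by analytic functions restricted to compact cubes and by all real powers, is o-minimal and polynomially bounded. In particular, a function of $\varepsilon$ definable in this structure either vanishes for small $\varepsilon$ or is asymptotic to $c_0\varepsilon^\gamma$ for some $c_0\ne0$ and real $\gamma$.

Cover $S$ by finitely many compact cubes in $U$. The finite set $M(t(\varepsilon))$ is the zero set of $\Psi(\cdot,t(\varepsilon))$ in their union, so its lexicographically first element $z_\varepsilon$ is definable. Being bounded, it has a limit $z_0\in S$, and $\|z_\varepsilon-z_0\|\le\varepsilon^\beta$ for some $\beta\in(0,1]$ and all small $\varepsilon$. The least eigenvalue of $\Psi_{zz}(z_\varepsilon,t(\varepsilon))$ is definable and positive, so it is at least $\varepsilon^a$ for some $a\ge\bar\omega$. After translating $z_0$ to the origin, Proposition 2 applies with any $r>3a/\beta$.

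Finally, suppose that (a) holds. Four derivatives are too few for Proposition 2, so we shall apply it to a scaling limit. Choose a branch and translate $z_0$ to the origin as before. Write $z=(u,w)$, with $w$ in the kernel of $\Psi_{zz}(0,0)$ and $u$ in its orthogonal complement, and define

$$\Psi_s(u,w,t)=s^{-4}\,\Psi(s^2u,sw,s^2t),\qquad s>0.\tag{15}$$

Give $w$ the weight 1, and give $u$ and $t$ the weight 2. Since $\Psi\ge0=\Psi(0,0)$, its Taylor expansion has no constant or linear terms. Its full Hessian is positive semidefinite and has zero $ww$ block, so no quadratic term involves $w$. The cubic form in $w$ alone also vanishes, because $\Psi(0,w,0)\ge0$. There are thus no terms of weight less than 4.

By Taylor's theorem, as $s\to0$, the function $\Psi_s$ and its first two derivatives converge uniformly on bounded sets to those of the polynomial $F$ formed by the terms of weight 4. Clearly $F(z,t)\ge\kappa\|t_-\|^2$, and $F_{uu}$ is the constant positive definite matrix $\Psi_{uu}(0,0)$.

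Fix $t\in T_+$ and write $z(s^2t)=(s^2u_s,sw_s)$. By (6), $\|z(s^2t)\|\le Cs\|t\|d(t)^{-1/2}$. The equation $\nabla_u\Psi=0$ gives $\|s^2u_s\|\le C(s^2\|t\|+\|z(s^2t)\|^2)$. Hence, for small $s$,

$$\|w_s\|\le C\|t\|\,d(t)^{-1/2},\qquad\|u_s\|\le C\|t\|^2d(t)^{-1},\tag{16}$$

with $C$ independent of $t$. Any accumulation point of $(u_s,w_s)$ as $s\to0$ is a zero of $F(\cdot,t)$ satisfying (16). Since $\Psi$ has exponent 1, passing to the limit in the Hessian of (15) shows that at this zero

$$\langle\zeta,F_{zz}\zeta\rangle\ge\kappa\,d(t)\|\zeta_w\|^2\qquad\text{for all }\zeta=(\zeta_u,\zeta_w).\tag{17}$$

Now take $t=t(\varepsilon)$, with $\bar\omega\le3/2$. By (16), the zero just found is $O(\varepsilon^{1/4})$. The matrix $F_{zz}$ is therefore bounded there, and since $F_{uu}$ is positive definite,

$$\langle\zeta,F_{zz}\zeta\rangle\ge\kappa\|\zeta_u\|^2-C\|\zeta_w\|^2.\tag{18}$$

Multiplying (18) by a small constant times $d(t)$ and adding (17), we obtain $F_{zz}\ge\kappa\varepsilon^{3/2}I$. Thus the polynomial $F$ satisfies Assumption 2, with $a=2$, $\beta=1/5$ and $r=31$.

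By Proposition 2, there is a $t\in T_+$ for which $F(\cdot,t)$ has $2^q$ strict local minimizers. By uniform convergence, $\Psi_s(\cdot,t)$ has a local minimizer near each of them when $s$ is small. Hence $M(s^2t)$ has at least $2^q$ elements. ¤

The spurious stationary points of $\psi_c$ cannot be avoided either.

**Corollary 1:** Under the hypotheses of Theorem 2, for every small $t\in T_+$, the function $\Psi(\cdot,t)$ has a stationary point which is not a local minimizer.

**Proof:** Let $S'\subset U$ be a compact set containing $S$ in its interior. By (E1) and (E2), the minimum of $\Psi(\cdot,0)$ on the boundary of $S'$ is a positive number $4\theta$. Reduce $\delta$ so that $|\Psi(z,t)-\Psi(z,0)|<\theta$ on $S'\times T$. Each branch then lies in one component of the open set $\{z\in\operatorname{int}S'\mid\Psi(z,0)<\theta\}$.

The minimizers found in the proof of Theorem 2 are arbitrarily close to $z_0$, so at least two branches lie in the same component. For any $t\in T_+$, these give two strict local minimizers joined by a path in $S'$ on which $\Psi(\cdot,t)<2\theta$. On the boundary of $S'$ we have $\Psi(\cdot,t)>3\theta$. The mountain pass theorem now gives a stationary point with value in $(0,2\theta)$. By (E2), it is not a local minimizer. ¤

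## 5. Families with One Minimizer

To show that the hypotheses of Theorem 2 are needed, we use the problem

$$\min\{\tfrac12\|x\|^2\mid x\le t\},\qquad x,t\in\mathbb R^q.\tag{19}$$

It satisfies Assumption 1 at $t=0$, and it has $x(t)=-t_-$ and $v(t)=\frac12\|t_-\|^2$. Given a function $W(y,\tau)$ of a vector $y$ and a scalar $\tau$, we define

$$\Psi(x,y_1,\dots,y_q,t)=\tfrac14\|x\|^2+\tfrac12\sum_{j=1}^qW(y_j,2t^j-x^j).\tag{20}$$

**Lemma 6:** Let $W$ be of class $C^2$, and let $\alpha>0$. Suppose that for each $\tau$, the function $W(\cdot,\tau)$ has exactly one local minimizer $\eta(\tau)$, which is global, is continuous in $\tau$, and has value $\frac12\tau_-^2$. Suppose also that $W_{yy}(\eta(\tau),\tau)\ge\kappa\tau^\alpha I$ for small $\tau>0$. Then, for small $\delta$, (20) is an exact penalty family for (19), it has exponent $\alpha$, and every $M(t)$ is a single point.

**Proof:** Minimizing (20) over the $y_j$ gives

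$$\tfrac14\|x\|^2+\tfrac14\|(2t-x)_-\|^2,\tag{21}$$

which is a penalty function of the type used in [9]. It is strictly convex, with minimizer $x(t)$ and minimum $v(t)$. At a local minimizer of (20) we must have $y_j=\eta(2t^j-x^j)$. Since $\eta$ is continuous, $x$ is then a local minimizer of (21). This proves (E1), (E2) and uniqueness.

For small $\tau>0$, the argument of Lemma 2 shows that $(\eta',1)$ is in the kernel of the Hessian of $W$ at $(\eta(\tau),\tau)$, and that $\langle\eta',W_{yy}\eta'\rangle=W_{\tau\tau}$ is bounded. Write $Q_j$ for the quadratic form of $W_{yy}$ at $\tau=2t^j$. For $t\in T_+$, the Hessian form of (20) at its minimizer, in the direction $(\xi,e_1,\dots,e_q)$, is

$$\tfrac12\|\xi\|^2+\tfrac12\sum_jQ_j\big(e_j+\eta'(2t^j)\xi^j\big).$$

For any $\theta\in(0,1]$, the $j$th term of the sum is at least $\theta\big(\frac12Q_j(e_j)-C(\xi^j)^2\big)$. Taking $\theta$ small gives (E3) with exponent $\alpha$. ¤

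**Theorem 3:** For every $q$, Problem (19) has exact penalty families of each of the following kinds, with exactly one local minimizer for every $t\in T$.

(i) For each integer $k\ge1$, a family with exponent $2-1/k$ whose derivatives of order $4k-1$ exist and are locally Lipschitz.

(ii) A family of class $C^\infty$ with exponent 2, which has no other stationary point.

**Proof:** (i) For $y\in\mathbb R^2$, with polar coordinates $(\rho,\varphi)$, let

$$W(y,\tau)=\tfrac12(\rho^{2k}-\tau)^2+\rho^{4k}(1-\cos\varphi).\tag{22}$$

The first term is a polynomial. The second is positively homogeneous of degree $4k$ and smooth away from the origin, so $W$ has the stated smoothness.

If $\tau\le0$, then $W$ increases strictly along each ray, and its only local minimizer is $y=0$, with value $\frac12\tau^2$. If $\tau>0$, the origin is not a local minimizer. Any other local minimizer must have $\varphi=0$, and then $\rho^{2k}=\tau$. At that point $W=0$ and $W_{yy}=\tau^{2-1/k}\operatorname{diag}(4k^2,1)$. Lemma 6 now applies.

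(ii) Let $\sigma(y)=ye^{-1/y^2}$, with $\sigma(0)=0$. This is an increasing homeomorphism of $\mathbb R$, and both $\sigma$ and $\sigma_+=\max\{0,\sigma\}$ are of class $C^\infty$. Define

$$W(y,\tau)=\tfrac12(\sigma_+(y)-\tau)^2+\tfrac12(\sigma(y)-\tau)^2E(y,\tau),\qquad E(y,\tau)=\exp\int_0^y(\sigma(s)-\tau)\,ds.\tag{23}$$

Then

$$W_y=(\sigma-\tau)\Big[\sigma_+'+E\big(\sigma'+\tfrac12(\sigma-\tau)^2\big)\Big].$$

The bracket is positive wherever $\sigma\ne\tau$. Hence $\eta(\tau)=\sigma^{-1}(\tau)$ is the only stationary point of $W(\cdot,\tau)$ and is its global minimizer, with value $\frac12\tau_-^2$. Since $\sigma'\ge\sigma$ on $(0,1]$, we have $W_{yy}\ge(\sigma')^2\ge\tau^2$ at this point for small $\tau>0$. Lemma 6 applies with $\alpha=2$.

Finally, the function $\tau'\mapsto W(\eta(\tau),\tau')-\frac12(\tau'_-)^2$ has a minimum at $\tau'=\tau$, so $W_\tau(\eta(\tau),\tau)=-\tau_-$. The $x$ component of any stationary point of (20) is therefore stationary for (21). Thus (20) has only one stationary point. ¤

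With $k=1$, part (i) shows that $C^4$ in Theorem 2(a) cannot be replaced by Lipschitz continuity of the third derivatives. For general $k$, it shows that the smoothness required in (b) must grow like $1/(2-\alpha)$. Part (ii) shows that (b) does not extend to $\alpha=2$, and that (c) does not extend to class $C^\infty$.

## Conclusion

Among exact penalty families of class $C^4$, the function of Mukai and Polak has the best exponent, and no family with that exponent has fewer minimizers. In class $C^\infty$, removing even one of its $2^q$ minimizers means giving up every exponent below 2. These results concern functions which reproduce the optimal value, and say nothing about merit functions for the Kuhn-Tucker equations. They count only constraints which can become degenerate together at a regular point, so that $q\le n-m$. For the exponent $2-1/k$, the least order of differentiability which forces $2^q$ minimizers is 4 when $k=1$. For $k\ge2$ we have shown only that it lies between $4k$ and $12k-5$.
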